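# The Sample Complexity of Off-Policy Evaluation in Two-sided Markets with Spatially Correlated Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride-sharing platforms evaluate city-wide policies from experiments that randomize treatments over $N$ regions and $T$ periods. Drivers travel a bounded distance in each period, and this locality is expected to remove the curse of dimensionality. We determine how far it does, without any mean-field approximation. Consider a fully observed market on a grid of dimension $d\ge2$ that forgets its past in time $\tau$, and whose unobserved shocks are dependent up to distance $\rho\ge1$. Put $w=\min\{\max(\rho,\tau),\tau\log(1/\varepsilon)\}$ and $K=\tau w^{d-1}\log(1/\varepsilon)$. Up to constants in the exponents and a polynomial requirement on $T$, the long-run value of a policy can be estimated to accuracy $\varepsilon$ if and only if $T\ge e^{K}$ or $N\ge e^{Kw}$. With independent shocks, polynomially many observations suffice. Dependence between adjacent regions therefore already makes the cost exponential in $\tau^d$, and city-wide shocks rule out every polynomial rate of convergence. The threshold for $T$ cannot be improved by any adaptive design if the target policy is chosen after the experiment.

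## 1. Introduction

A ride-sharing platform divides a city into $N$ regions and decides in each of $T$ periods which regions receive a subsidy. A subsidy attracts drivers from adjacent regions. This changes the supply there, and one period later it changes the supply farther away. The platform wants the long-run value of a city-wide policy, and it has data from one experiment in which subsidies were randomized.

The basic question is how large this experiment must be. Shi et al. (2022) formulated the problem as off-policy evaluation in multi-agent reinforcement learning (MARL). They noted that generic methods need a sample exponential in $N$, and that a driver can reach only a neighboring region within one period. They obtained the rate $(NT)^{-1/2}$ under mean-field approximations, in which the reward and the Q-function of a region depend only on that region and a summary of its neighbors. Bounded travel speed is a physical fact, whereas locality of the Q-function is a further modeling assumption. We ask what follows from the physical fact, together with mixing and overlap.

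Two difficulties arise. The first is that effects propagate, so the Q-function of a region generally depends on the whole city. The second is that regions do not receive independent shocks. A driver who leaves one region enters another, and rain falls on many regions at once.

We show that the range of this dependence determines the sample complexity. Let $\tau$ be the forgetting time, $\rho$ the range of dependence and $\varepsilon$ the desired accuracy. Define

$$
\ell=\log(1/\varepsilon),\qquad w=\min\{\max(\rho,\tau),\ \tau\ell\},\qquad K=\tau\ell\, w^{d-1}. \tag{1}
$$

Suppose that $\rho\ge1$ and $N\ge K$. No estimator attains accuracy $\varepsilon$ when $\log T\le cK$ and $\log N\le cKw$. Explicit estimators attain it when $\log T\ge CK$, or when $\log N\ge CKw$ and $T\ge C\tau\ell/\varepsilon^2$. For a planar city the thresholds are as follows.

| Range of the shocks | Threshold for $\log T$ | Threshold for $\log N$ |
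|---|---|---|
| $1\le\rho\le\tau$ | $\tau^2\ell$ | $\tau^3\ell$ |
| $\tau\le\rho\le\tau\ell$ | $\rho\tau\ell$ | $\rho^2\tau\ell$ |
| $\rho\ge\tau\ell$ | $(\tau\ell)^2$ | $(\tau\ell)^3$ |

With independent shocks, by contrast, it suffices that $NT\ge C\tau^3/\varepsilon^2$ and $T\ge C\tau\log(\tau/\varepsilon)$.

Earlier work on spatiotemporal experiments restricts propagation or dependence. Luo et al. (2022) use a mean-field structure, and Dai et al. (2024) replace it with permutation invariance among neighbors. In Jia, Kallus and Yu (2023), units evolve independently given the treatments. Li and Wager (2022) let outcomes propagate through conditionally independent updates. Closest in form to our result is the minimax theory of Hu and Wager (2023) for a single partially observed process, where the exponent of the rate deteriorates with the mixing time. Here the state is fully observed.

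A second related literature concerns factored and networked Markov decision processes. Transitions of product form can be learned from polynomially many samples (Kearns and Koller, 1999; Hallak et al., 2015). The cost is exponential in the number of inputs of one factor (Rosenberg and Mansour, 2020), which is a constant in our setting. Qu, Wierman and Li (2019) and Qu et al. (2020) truncate Q-functions to large neighborhoods; see also Lin et al. (2020) and Chakraborty et al. (2026). On a grid, truncation at radius $\tau\ell$ gives tables of size $\exp\{\Theta((\tau\ell)^d)\}$. We show that this many samples are needed under city-wide shocks, and that fewer suffice under shocks of shorter range.

This paper makes three contributions. First, we prove a lower bound that is sharp jointly in $\tau$, $\rho$ and $\varepsilon$, for replication both in time and in space. Second, we construct estimators that match it. They rest on an expansion of the value over connected sets of $O(K)$ regions, which can be much smaller than the set of regions that can influence an outcome. Finally, we determine the threshold over all experimental designs, and show that a simple switchback design attains it.

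Section 2 describes the model, Section 3 presents the estimators, and Section 4 discusses the results. The theorems are stated in Appendix A, the hard markets are built in Appendix B, and all proofs are in Appendix C.

## 2. A potential outcome framework for local dynamics

Fix $d\ge2$. The regions are the $N=L^d$ points of $\{1,\dots,L\}^d$, with the sup-norm distance. For a set $B$ of regions, $B^{+u}$ is the set of regions within distance $u$ of $B$, and $\mathcal N(i)=\{i\}^{+1}$.

Region $i$ has a state $S_{i,t}$ in a finite set and an action $A_{i,t}\in\{0,1\}$. Its reward is $r_i(S_{i,t})\in[-1,1]$, where $r_i$ is known. An observed reward with finitely many values can be included in the state. We observe all states and actions for $T$ periods, from an arbitrary initial state.

The locality assumption expresses bounded travel speed.

**(LA)** There are unknown functions $F_i$ and unobserved shocks $\xi_{i,t}$ such that
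$$S_{i,t+1}=F_i(S_{\mathcal N(i),t},A_{\mathcal N(i),t},\xi_{i,t}).$$
The vectors $\xi_t=(\xi_{i,t})_i$ are i.i.d. over time, with unknown law. The subvectors $\xi_{B,t}$ and $\xi_{B',t}$ are independent whenever the distance between $B$ and $B'$ exceeds $\rho$.

Thus $\rho=0$ means independent shocks, $\rho=1$ allows unrecorded flows across borders, and $\rho=\infty$ allows arbitrary dependence.

The actions in the experiment are i.i.d. fair coins, independent of the shocks. This is the design used in the application of Shi et al. (2022). The target policy assigns action $\pi_i(S_{i,t})$ to region $i$. We recode each action as the indicator that it agrees with the target. This preserves (LA) and the design, and turns the target into the constant action $\mathbf 1$.

For an initial state $s$ and a fixed array of actions $\bar a$, let $S_t^*(s,\bar a)$ be the potential state obtained by iterating (LA). The forgetting assumption is a coupling form of geometric ergodicity, with an integer time scale $\tau\ge1$.

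**(FA)** For every $\bar a$, every $i$ and every integer $j\ge1$, with probability at least $1-2^{-j}$, the restriction of $S^*_{j\tau}(s,\bar a)$ to $\{i\}^{+\tau}$ is the same for all $s$.

By time homogeneity, the same conclusion holds at any time $t$ with probability at least $1-2^{-\lfloor t/\tau\rfloor}$. The state therefore has a unique stationary law under the target, and a unique stationary law $\mu$ under the design. Let $V_i$ be the stationary mean of $r_i$ under the target. Coupling with a stationary copy gives

$$
|\mathbb E\, r_i(S^*_{i,t}(s,\mathbf 1))-V_i|\le 2\cdot2^{-\lfloor t/\tau\rfloor}. \tag{2}
$$

Our estimand is the long-run value $V=N^{-1}\sum_iV_i$. The last assumption is local overlap.

**(OA)** For every set $B$ and every configuration $s_B$, we have $\mu(S_B=s_B)\ge p^{|B|}$.

Let $\mathcal M(\rho,\tau,p)$ be the class of markets that satisfy (LA), (FA) and (OA). An estimator *attains accuracy $\varepsilon$* on a class if $\Pr(|\widehat V-V|>\varepsilon)\le1/4$ for every market in the class and every initial state. Estimators may be randomized and may use $\rho,\tau,p$. Throughout, $\varepsilon\le1/4$.

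## 3. Off-policy evaluation without the mean-field approximation

We first express the value as a signed combination of small interventions. We then give two ways to estimate the terms.

### 3.1. Expansion of the value

For an integer $\kappa=\kappa(d)$, fixed in the proof of Lemma 1, put
$$n=\lceil\tau\ell/w\rceil,\qquad H=\kappa\tau\lceil w/\tau\rceil,\qquad m=9^d(n+1).$$
Then $\kappa\tau\ell\le nH\le4\kappa\tau\ell$, $nH^d=O(K)$ and $nH^{d+1}=O(Kw)$.

Partition the grid into cubes of side $H$, indexed by points of $\mathbb Z^d$. The last cube along each axis may be shorter. For $1\le k\le n$, the *block* $(Q,k)$ consists of the cube $Q$ during periods $(k-1)H,\dots,kH-1$. We call $k$ its layer. Two cubes, or two blocks, are *adjacent* if their indices differ by at most one in every coordinate. In particular, each is adjacent to itself.

Let $Q_i$ be the cube containing $i$. Let $\mathcal W_i$ consist of all subsets of connected sets of at most $m$ blocks that contain $(Q_i,n)$. For $U\in\mathcal W_i$, define

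$$
c_i(U)=\sum_{W\in\mathcal W_i:\ W\supseteq U}(-1)^{|W\setminus U|}. \tag{3}
$$

These coefficients do not depend on the market.

Fix $s$ and $\bar a$. We write $Y_i(U)$ for the reward of region $i$ at time $nH$, starting from $s$, under one of three interventions.

- **(I1)** Actions equal 1 on the blocks in $U$, and follow $\bar a$ elsewhere.
- **(I2)** All actions equal 1. At each time $kH$, $1\le k\le n$, every cube $Q$ with $(Q,k)\notin U$ is reset to $s_Q$.
- **(I3)** Here $U$ is a set of cubes. Actions equal 1 on these cubes at all times, and follow $\bar a$ elsewhere. In this case $\mathcal W_i$ and $c_i$ are defined using connected sets of at most $m$ cubes that contain $Q_i$.

Lemma 1 shows that in each case $\sum_Uc_i(U)\,\mathbb EY_i(U)$ is within $\varepsilon^2$ of $V_i$.

### 3.2. IS based estimator

Split the experiment into $T_0=\lfloor T/(nH)\rfloor$ windows of length $nH$. Let $E_u(U)$ be the event that all actions on the blocks of $U$ equal 1 in window $u$. The importance sampling (IS) estimator is

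$$
\widehat V^{\rm IS}=\frac1{NT_0}\sum_{u=1}^{T_0}\sum_i\sum_{U\in\mathcal W_i}c_i(U)\frac{\mathbb I\{E_u(U)\}}{\Pr\{E_u(U)\}}\,r_i(S_{i,unH}). \tag{4}
$$

Signed weights of this type are used in static experiments by Cortez-Rodriguez, Eichhorn and Yu (2023) and Loomba and Eckles (2026). They take the relevant family of interactions as given, whereas here it is derived from the dynamics.

We also consider the *switchback design*, in which each region tosses one fair coin per window and keeps that action throughout the window. Under this design we use (4) with sets of cubes, as in (I3).

### 3.3. Stitching estimator

The second estimator assembles trajectories from separate observed transitions, an idea found in Fonteneau et al. (2013) and Mandel et al. (2016). It needs the actions to match the target for only one period at a time.

To draw $Y_i(U)$ under (I2), start a simulated state at a fixed $s$. In layer $k$, let $B_k$ be the union of the cubes $Q$ with $(Q,k)\in U$. If $B_k$ is nonempty, do the following for $u=1,\dots,H$, with $B=B_k^{+(H-u)}$.

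1. Scan forward to the next period $t$ in which $S_{B^{+1},t}$ equals the simulated state on $B^{+1}$ and $A_{B^{+1},t}=\mathbf 1$.
2. Take $S_{B,t+1}$ as the next simulated state on $B$. Resume scanning at period $t+1$.

At the end of the layer, set the simulated state to $s$ outside $B_k$.

One *round* picks $i$ uniformly at random, draws $Y_i(U)$ in this way for each $U\in\mathcal W_i$, and returns $\sum_Uc_i(U)Y_i(U)$. The scan never moves backward. Put $\Gamma=\max_i\sum_U|c_i(U)|$. The estimator $\widehat V^{\rm ST}$ is the average of $\lceil64\Gamma^2/\varepsilon^2\rceil$ rounds, or zero if the data run out.

We close with a guide to the theory. Theorem 1 gives the sample sizes at which the two estimators succeed. Theorem 2 shows that no estimator improves on the better of the two, up to constants in the exponents. Theorem 3 treats arbitrary designs, and Proposition 1 records the benchmark of independent shocks.

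## 4. Discussion

In the worst case, bounded travel speed replaces a cost exponential in $N$ by a cost exponential in $K$. If the forgetting time is comparable to the time needed to cross the city, then $K$ is of order $N$ at constant accuracy. The full curse of dimensionality then returns, even for $\rho=1$.

Our rewards depend on the state of one region, so the mean-field condition that Shi et al. (2022) impose on rewards holds exactly. The stationary density ratio of each region is also bounded, by (OA). Theorem 2 is consistent with their guarantees, which assume that a local density ratio or a local Q-function can be estimated. It shows that this step can require exponentially many observations.

The results are minimax statements for finite state spaces on a grid, and we do not determine the constants in the exponents. The hard markets are artificial. They rely on unrecorded exchanges across borders, and on state coordinates that evolve without noise under the target policy. Recorded flows, monotonicity or one-step contraction may give smaller thresholds, and we do not settle those cases.

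## Appendix A. Theoretical results

### A.1. A key lemma

**Lemma 1.** *Assume (LA) and (FA). For a suitable $\kappa=\kappa(d)$, for each of (I1)–(I3), and for all $i$, $s$ and $\bar a$,*
$$
\Big|\sum_Uc_i(U)\,\mathbb EY_i(U)-V_i\Big|\le\varepsilon^2,\qquad 
\mathbb E\Big\{\sum_Uc_i(U)Y_i(U)\Big\}^2\le4 .
$$
*In the second bound, all the $Y_i(U)$ are computed from the same shocks.*

### A.2. Statistical performance guarantees and lower bounds

Recall $\ell$, $w$ and $K$ from (1).

**Theorem 1 (upper bounds).** *There is $C=C(d,p)$ such that the following hold on $\mathcal M(\rho,\tau,p)$.*

*(i) If $\log T\ge CK$, then $\widehat V^{\rm ST}$ attains accuracy $\varepsilon$.*

*(ii) If $\log N\ge CKw$ and $T\ge C\tau\ell/\varepsilon^2$, then $\widehat V^{\rm IS}$ attains accuracy $\varepsilon$.*

**Theorem 2 (lower bound).** *There are positive constants $c,\tau_0,\varepsilon_0,p_0$, depending only on $d$, with the following property. Let $1\le\rho\le\infty$, $\tau\ge\tau_0$, $\varepsilon\le\varepsilon_0$, $p\le p_0$ and $N\ge K$. If*
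$$\log T\le cK\quad\text{and}\quad\log N\le cKw,$$
*then no estimator attains accuracy $\varepsilon$ on $\mathcal M(\rho,\tau,p)$.*

A *static* policy applies one action vector $a^*\in\{0,1\}^N$ in every period. A *general design* may set both the state and the actions in each period, as a randomized function of all earlier observations. The target is announced after the experiment.

**Theorem 3 (arbitrary designs).** *Consider the markets that satisfy (LA) and (FA). There are positive constants $c,C$, depending only on $d$, such that the following hold.*

*(i) If $\log(NT)\ge CK$ and $T\ge C\tau\ell/\varepsilon^2$, then the switchback design attains accuracy $\varepsilon$ for each static target.*

*(ii) Let $\rho,\tau,\varepsilon,N$ be as in Theorem 2. If $\log(NT)\le cK$, then no general design and estimator attain accuracy $\varepsilon$ for each static target. Moreover, no general design can find, with probability at least $3/4$ in every market, a static policy whose value is within $\varepsilon$ of the best static value.*

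The last statement is included for comparison. It is a single-trajectory version of the known tractability of product-form models.

**Proposition 1 (independent shocks).** *There is $C=C(d,p)$ such that accuracy $\varepsilon$ is attainable on $\mathcal M(0,\tau,p)$ whenever $NT\ge C\tau^{d+1}/\varepsilon^2$ and $T\ge C\tau\log(\tau/\varepsilon)$.*

## Appendix B. More on the lower bound

The hard market consists of independent cells. Each region displays a sign that is masked by signs shared with its neighbors, as in the protocol of Chaum (1988). The masks cancel only in the product over a whole cell, and one untreated region destroys this product. A clock makes the product run through $h$ hidden signs in turn, and the value depends only on the product of all $h$. An H-tree (see Mead and Conway, 1980) collects the displayed signs with equal delays. Random gates enforce forgetting.

### B.1. Geometry

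Let $\alpha\ge1\ge\beta>0$ be constants to be fixed. Let $g,h,b$ be powers of two such that

$$
2(\alpha+\beta)\le g\le h\le b/2,\qquad b\le L,\qquad\text{and either }h=g\text{ or }h\le\rho. \tag{5}
$$

Starting from a corner of the grid, place $\lfloor L/b\rfloor^d$ adjoining *cells*, each a copy of $\{1,\dots,b\}^d$. Different cells use independent shocks. Regions outside the cells have a single state and reward zero.

Divide each cell into *districts*, which are cubes of side $h$. A *gate region* is a region whose coordinates are all multiples of $g$. If $h=g$, each district has exactly one gate region.

We build a tree in $\{1,\dots,2b-1\}^d$ with root $(b,\dots,b)$. For $u=b/2,b/4,\dots,1$ in turn, and for each axis $a=1,\dots,d$ in turn, attach to every current endpoint two paths of $u$ unit steps, one in each direction along axis $a$. The leaves are the points with odd coordinates. They all have depth $D=d(b-1)$.

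Consider a node added at stage $(u,a)$. Its coordinates before the $a$-th are odd multiples of $u$, those after it are odd multiples of $2u$, and the $a$-th is not a multiple of $2u$. Since $d\ge2$, the point determines $(u,a)$. Paths added at the same stage do not overlap, so distinct nodes occupy distinct points.

Store the node at point $z$ in region $\lceil z/2\rceil$, rounding each coordinate. Each region then stores at most $2^d$ nodes and exactly one leaf. A parent and its child are stored within distance one of each other.

A node is *gated* if its depth is a multiple of $2g$ and is at most $d(b-2g)$. The coordinates of a gated node are multiples of $2g$, so it is stored in a gate region. The root is gated.

### B.2. Dynamics

Each cell has hidden signs $\sigma_1,\dots,\sigma_h\in\{\pm1\}$. The state of a region is a list of *registers*. A prime denotes the value in the next period, and $G$ denotes the gate of the region being updated. Under action 1, the registers evolve as follows.

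**(R1) Gates.** Each gate region holds a bit $G$. In each period, each district independently issues the instruction "close" with probability $\alpha/g$, "open" with probability $\beta/g$, and no instruction otherwise. Its gates respectively become 0, become 1, or keep their values.

**(R2) Clock.** For $1\le j\le h$, region $(g+j-1,g,\dots,g)$ holds a bit $Z_j$. We set $Z_1'=G$. For $j\ge2$, we set $Z_j'=GZ_{j-1}$ in a gate region and $Z_j'=Z_{j-1}$ elsewhere. The bit *rises* if $(Z_j,Z_j')=(0,1)$ and *falls* if $(Z_j,Z'_j)=(1,0)$.

**(R3) Signs.** In each period, every pair $e$ of neighboring regions in the cell draws an independent fair sign $\zeta_e$. Region $i$ holds a sign $X_i$, with
$$X_i'=\eta_i\prod_{e\ni i}\zeta_e .$$
If $i$ holds a bit $Z_j$ that rises, then $\eta_i=\sigma_j$. If it holds a clock bit that falls, then $\eta_i$ is a fresh fair sign. Otherwise $\eta_i=1$.

**(R4) Messages.** The message of the leaf in region $i$ is $(X_i,1-Z_j,Z_j)$ if $i$ holds $Z_j$, and $(X_i,1,1)$ otherwise. Every other node has a message register in $\{-1,0,1\}^3$. Its next value is the coordinatewise product of the messages of its children, multiplied by $G$ if the node is gated.

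**(R5) Output.** Let $(M_1,M_2,M_3)$ be the message of the root. The region that stores the root has registers $P,O\in\{-1,0,1\}$, with
$$P'=\begin{cases}G,&M_2=1,\\ GPM_1,&\text{otherwise},\end{cases}\qquad O'=P'M_3 .$$
Every other region of $\{b/2,\dots,b/2+g-1\}^d$ has a register $O$ that copies the register $O$ of a fixed neighbor in this set that is closer to the root's region. The reward is $O$ in these $g^d$ regions and zero elsewhere.

Under action 0, a region redraws all its registers other than the gate, independently and uniformly. Its gate, if it has one, obeys an independent private instruction with the law in (R1), in place of the district's instruction.

**Lemma 2.** *There are $\alpha,\beta,p_0>0$ and $C_1,C_2\ge1$, depending only on $d$, such that the following hold under (5) whenever $\rho\ge1$ and $\tau\ge C_2g$.*

*(a) For all hidden signs, the market belongs to $\mathcal M(\rho,\tau,p_0)$.*

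*(b) If $\prod_j\sigma_j=\theta$ in every cell, then $V=\theta v$. Here $v$ does not depend on the hidden signs, and*
$$v\ge e^{-C_1x},\qquad x=\frac{b^d}{gh^{d-1}} .$$

*(c) The probability of any given transition of a cell depends on at most one of its hidden signs. It depends on none of them unless every action in the cell equals 1.*

## Appendix C. Proofs

Unnumbered constants may change from line to line. They depend only on $d$, except that they also depend on $p$ where (OA) is assumed.

We record one consequence of (FA) and (OA). For a nonempty set $B$, put $\Lambda_B=\tau\lceil\log_2(2|B|p^{-|B|})\rceil$. Run a stationary copy of the experiment from time $t$, with the same actions and shocks. After $\Lambda_B$ periods the two copies differ on $B$ with probability at most $|B|2^{-\Lambda_B/\tau}\le p^{|B|}/2$. Hence

$$
\Pr\big(S_{B,t+\Lambda_B}=s_B,\ A_{B,t+\Lambda_B}=\mathbf 1\ \big|\ \text{history up to }S_t\big)\ge\tfrac12(p/2)^{|B|}. \tag{6}
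$$

We also use a counting bound. The adjacency graph of the blocks has degree at most $\Delta=3^{d+1}$. By traversing a spanning tree, we see that at most $\Delta^{2j}$ connected sets of size $j$ contain a given block. The same holds for cubes. It follows that $|\mathcal W_i|\le e^{Cn}$ and $\sum_U|c_i(U)|\le2^m|\mathcal W_i|\le e^{Cn}$.

### C.1. Proof of Lemma 1

The proof has three steps. We identify the random set of blocks on which the outcome depends, bound its size, and apply inclusion–exclusion. The backward exploration is of the kind used in coupling from the past (Propp and Wilson, 1996; van den Berg and Steif, 1999).

**Step 1.** Consider a block $(Q,k)$. There are at most $2^{3^d}$ ways to assign either $\mathbf 1$ or $\bar a$ to each cube adjacent to $Q$ during layer $k$. Call the block *good* if, under all of them, the state of $Q$ at time $kH$, before any reset, does not depend on the state at time $(k-1)H$. Otherwise call it *bad*.

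This property is determined by the shocks in $Q^{+H}$ during layer $k$. The cube $Q$ is covered by $(H/\tau)^d$ balls of radius $\tau$. By (FA), the block is bad with probability at most
$$\delta=2^{3^d}(H/\tau)^d\,2^{-H/\tau}.$$

Let $\mathcal C$ be the smallest set of blocks with two properties. It contains $(Q_i,n)$. Whenever it contains a bad block $(Q,k)$ with $k\ge2$, it contains $(Q',k-1)$ for all $Q'$ adjacent to $Q$. Let $\mathcal C^+$ consist of the blocks adjacent to a block of $\mathcal C$ in the same layer.

By induction on $k$, for each $(Q,k)\in\mathcal C$, the state of $Q$ at time $kH$ under (I1) or (I2) depends on $U$ only through $U\cap\mathcal C^+$. Indeed, for a good block this state is determined by the shocks and by which adjacent blocks of layer $k$ lie in $U$. For a bad block we also need the states of the adjacent cubes at time $(k-1)H$. These are covered by the induction hypothesis, or are fixed if $k=1$.

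Thus $Y_i(U)$ depends only on $U\cap\mathcal C^+$. Under (I3) the same holds with $\mathcal C^+$ replaced by its projection onto cubes, and the rest of the proof is unchanged.

**Step 2.** Let $J$ be the number of bad blocks in $\mathcal C$. The set $\mathcal C^+$ is connected, contains $(Q_i,n)$, and has at most $9^d(J+1)$ elements. If $n=1$, then $J\le n$ always.

If $n\ge2$, then $w<\tau\ell$, so $H\ge w\ge\rho$. Take any blocks whose cube indices are congruent modulo 4. Within a layer, their sets $Q^{+H}$ are more than $H$ apart, and different layers use different periods. By (LA), the events that these blocks are bad are mutually independent.

If $J\ge j\ge1$, some connected set of $j$ bad blocks contains $(Q_i,n)$. At least $j/4^d$ of its members lie in one residue class. Once $\delta\le1$, we obtain
$$\Pr(J\ge j)\le\Delta^{2j}\delta^{j/4^d}.$$

**Step 3.** Put $\Phi(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}Y_i(U)$ and $Y_i^*=r_i(S^*_{i,nH}(s,\mathbf 1))$. Möbius inversion and (3) give
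$$\sum_W\Phi(W)=Y_i^*,\qquad\sum_{W\in\mathcal W_i}\Phi(W)=\sum_Uc_i(U)Y_i(U).$$
By Step 1, $\Phi(W)=0$ unless $W\subseteq\mathcal C^+$. Also $|\Phi(W)|\le2^{|W|}$. The difference $R$ of the two sums therefore vanishes when $J\le n$, and it always satisfies $|R|\le3^{|\mathcal C^+|}$. By Step 2,
$$\mathbb ER^2\le\sum_{j>n}\lambda^j,\qquad\lambda=9^{2\cdot9^d}\Delta^2\delta^{1/4^d}.$$

Since $H/\tau=\kappa\lceil w/\tau\rceil$, we can fix $\kappa\ge5$, depending only on $d$, so that $\lambda\le e^{-6\lceil w/\tau\rceil}$. Then $\mathbb ER^2\le\lambda^n\le\varepsilon^6$. By (2), $|\mathbb EY_i^*-V_i|\le2\cdot2^{-\kappa\ell}\le2\varepsilon^3$. Both claims follow, because $3\varepsilon^3\le\varepsilon^2$ and $|Y^*_i|\le1$. ∎

### C.2. Proof of Theorem 1

**Part (i).** Suppose first that the experiment runs forever. Whether the scan selects period $t$ is determined before $\xi_t$ is drawn. The shocks of the successive selected periods are therefore i.i.d. with the original law, and independent of the random choices of $i$. By (LA), each draw has exactly the law of $Y_i(U)$ under (I2).

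The rounds are i.i.d. and bounded by $\Gamma$. By Lemma 1, their mean is within $\varepsilon^2$ of $V$. By Chebyshev's inequality, their average is within $\varepsilon$ of $V$ with probability at least $15/16$.

Each search matches a set of at most $m(3H)^d\le CK$ regions. By (6), its conditional expected duration is at most $e^{CK}$. The number of searches is at most $\lceil64\Gamma^2/\varepsilon^2\rceil\,nH\max_i|\mathcal W_i|\le e^{CK}$. So the expected total duration is at most $e^{CK}$. If $T$ is at least eight times this bound, Markov's inequality shows that the data run out with probability at most $1/8$.

**Part (ii).** Write (4) as $T_0^{-1}\sum_u\widehat V_u$. Condition on the history before window $u$, and let $s$ be the state at its start.

Given also the shocks of the window, the mean of $\widehat V_u$ is the average of $N^{-1}\sum_i\sum_Uc_i(U)Y_i(U)$ under (I1) over a uniformly random $\bar a$. By Lemma 1 and Jensen's inequality, this quantity has expectation within $\varepsilon^2$ of $V$ and second moment at most 4.

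Given the shocks, the term of region $i$ in $\widehat V_u$ depends only on actions within distance $mH$ of $i$. It is bounded by $e^{Cn}2^{mH^{d+1}}\le e^{CKw}$. Each term is independent of all but $(4mH+1)^d$ of the others. The variance of $\widehat V_u$ given the shocks is thus at most $e^{CKw}/N$.

The variables $\widehat V_u$, centered at their means given the past, are martingale differences. Hence

$$
\{\mathbb E(\widehat V^{\rm IS}-V)^2\}^{1/2}\le\varepsilon^2+\Big(\frac{4+e^{CKw}/N}{T_0}\Big)^{1/2}. \tag{7}
$$

Under the stated conditions the right side is at most $\varepsilon/2$. Markov's inequality completes the proof. ∎

### C.3. Proof of Lemma 2

**Step 1: locality.** Every update reads registers within distance one. The sign $\zeta_e$ is shared by two neighbors. A district's instruction is used by a single region if $h=g$, and by regions less than $h\le\rho$ apart otherwise. All other randomness is private. Thus (LA) holds.

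**Step 2: forgetting.** Fix $\bar a$. Given the shocks, call a register *unsettled* at time $t$ if its value depends on the initial state. An unsettled register has an unsettled input one period earlier. It is therefore the end of a chain $y_0,\dots,y_t$ in which $y_u$ is unsettled at time $u$ and is an input of $y_{u+1}$. The chain moves at most distance one per period.

Call a register *guarded* if it is a gate, or if its update rule has $G$ as a factor. A run of unguarded registers in a chain has one of two forms. It consists of at most $g-1$ clock bits, one sign and $2dg$ messages, or it consists of at most $g$ copies of $O$. So any $g_1=(2d+2)g$ consecutive members of a chain include a guarded register.

Epoch $e$ consists of periods $eg,\dots,(e+1)g-1$. For $e\ge1$, say that a gate *holds* in epoch $e$ if it obeys a "close" instruction in epoch $e-1$ and no "open" instruction in epochs $e-1$ and $e$. Otherwise it *fails*. The instructions obeyed by a gate are i.i.d. over time for every $\bar a$. Hence it fails with probability at most $\delta_1=e^{-\alpha}+2\beta$.

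Suppose a gate holds in the epoch containing period $u$. Then at time $u+1$ every guarded register of its region is zero or freshly redrawn, whatever the initial state. None of these registers is unsettled.

Now suppose a register in $\{i\}^{+\tau}$ is unsettled at time $t\ge2g_1$. For each odd $k$ with $(k+1)g_1\le t$, its chain yields a period $u\in[kg_1,(k+1)g_1)$ such that the gate at the location of $y_{u+1}$ fails in the epoch of $u$. This gives $q=\lfloor t/(2g_1)\rfloor$ failures. They involve disjoint sets of periods, so any prescribed sequence of them has probability at most $\delta_1^q$.

Successive gates in the sequence are within distance $3g_1$, and the last is within $\tau+3g_1$ of $i$. Gates lie on a grid of spacing $g$. For $\tau\ge g$, there are thus at most $(\tau/g)^dC_0^q$ sequences of gates and epochs, where $C_0$ depends only on $d$.

Fix $\alpha$ and $\beta$ so that $C_0\delta_1\le1/2$. The probability that some register in $\{i\}^{+\tau}$ is unsettled at time $j\tau$ is then at most
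$$(\tau/g)^d\,2^{-j\lfloor\tau/(2g_1)\rfloor}.$$
This is at most $2^{-j}$ for all $j\ge1$ once $\tau/g\ge C_2$. Thus (FA) holds.

**Step 3: overlap.** Fix $B$ and $s_B$. From any state, the following events together produce $s_B$ after $g$ periods.

- No district meeting $B$ issues an instruction in these periods. This has probability at least $4^{-(\alpha+\beta)}$ per district.
- Each region of $B$ takes action 0 in the last period and redraws the prescribed values. The probability per region is bounded below, since the number of states of a region is bounded in terms of $d$.
- Each gate in $B$ obeys at least one private instruction, and the last of these gives the prescribed value. Given the previous events, this has probability at least $(1-e^{-1/2})\beta/(\alpha+\beta)$, independently across gates.

The product is at least $p_0^{|B|}$ for some $p_0=p_0(d)>0$. This proves (a).

**Step 4: the form of the value.** Consider one cell in the stationary process under the target, indexed by all integer times. The gates of a district are then equal. They form a two-state Markov chain, independently across districts, and they determine the clock vector $\mathbf Z_t$.

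The leaf messages of time $u$ reach the nodes of depth $k$ at time $u+D-k$. They enter $P$ and $O$ at time $u+D+1$. Call time $u$ *delivered* if every gate used in these updates is open. In that case the root message at time $u+D$ is
$$\Big(\prod_iX_{i,u},\ \mathbb I(\mathbf Z_u=\mathbf 0),\ \mathbb I(\mathbf Z_u=\mathbf 1)\Big).$$
If $u$ is not delivered, then $P$ and $O$ are zero in the root's region at time $u+D+1$.

Let $u_0$ be the last negative time at which the clock equals $\mathbf 0$. It exists almost surely. By (R5), the root's output at time $D+1$ is zero unless $\mathbf Z_0=\mathbf 1$ and all of the times $u_0,\dots,0$ are delivered. On that event the output equals
$$\prod_{u_0<u\le0}\ \prod_iX_{i,u}.$$
Every $\zeta_e$ appears twice in this product, so only the factors $\eta_i$ remain.

Condition on the gates. If some clock bit falls between times $u_0$ and $0$, the product contains a fresh sign and has mean zero. If none falls, every bit rises exactly once and the product is $\theta$. The mean output is therefore $\theta\Pr(\mathcal E)$. Here $\mathcal E$ is the event that $\mathbf Z_0=\mathbf 1$, that times $u_0,\dots,0$ are delivered, and that no bit falls between them. This event depends only on the gates.

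**Step 5: the size of the value.** Fix $u\in\{-2h+1,\dots,-h\}$ and impose three requirements.

1. The gate of $Z_1$ is closed at times $u-h,\dots,u-1$ and open at time $u$.
2. All gates on the clock are open at times $u,\dots,0$.
3. The gate of each gated node of depth $k$ is open at times $u+D-k-1,\dots,D-k$.

The first two give $Z_{j,t}=\mathbb I(j\le t-u)$ for $u\le t\le0$. The third makes these times delivered. So $\mathcal E$ occurs with $u_0=u$, and the events for different $u$ are disjoint.

Requirement 1 has probability at least
$$\frac{\alpha}{\alpha+\beta}\Big(1-\frac\beta g\Big)^h\frac\beta g\ \ge\ \frac{e^{-Ch/g}}g .$$

To handle the other two, assign each gated node to its deepest ancestor, possibly itself, whose depth is a multiple of $2h$ and is at most $d(b-2h)$. The coordinates of these ancestors are multiples of $2h$, so there are at most $(b/h)^d$ of them. Each gated node is within $2dh$ generations of its assigned ancestor. The nodes assigned to one ancestor therefore meet $O(1)$ districts, and are needed during a time interval of length $O(h)$. The same is true of the clock.

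Requirements 2 and 3 are thus implied by at most $C(b/h)^d$ conditions of the following form: a given district stays open during a given interval of length at most $Ch$ that begins at or after time $u$.

The stationary probability that a district is open is $\beta/(\alpha+\beta)$. Conditioning on its being open at an earlier time does not lower this probability, because $(\alpha+\beta)/g\le1$. Take the intervals of each district in order of their starting times. By the Markov property, each condition costs a factor of at least
$$\frac\beta{\alpha+\beta}\Big(1-\frac\alpha g\Big)^{Ch}\ge e^{-C'h/g}.$$

Since $x=(b/h)^d(h/g)$, summing over the $h\ge g$ values of $u$ gives $\Pr(\mathcal E)\ge e^{-Cx}$. In stationarity all copies of $O$ have the same mean. They occupy a fraction at least $(g/2b)^d$ of the city, and this is at least $e^{-Cx}$ because $b/g\le x$. This proves (b).

**Step 6: the transitions.** The hidden signs enter a transition only through the $\eta_i$. The cell is connected. So, given the $\eta_i$, the vector $(\eta_i\prod_{e\ni i}\zeta_e)_i$ is uniform among the sign vectors with product $\prod_i\eta_i$. Any proper subset of its coordinates consists of independent fair signs.

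If some region of the cell takes action 0, it follows that $X'$ is uniform and independent of the other new registers. The transition law then does not depend on the hidden signs.

Suppose all actions equal 1. The given transition specifies which clock bits rise and which fall. If one falls, $X'$ is again uniform. If none falls, at most one rises. Indeed, suppose that $j<j'$ both rise. Then $Z_j=0$ and $Z_{j'-1}=1$, so $(Z_{k-1},Z_k)=(0,1)$ for some $j<k<j'$, and $Z_k$ falls. The probability of the transition therefore involves at most one hidden sign. This proves (c). ∎

### C.4. Proof of Theorem 2

Put $y=\ell/(2C_1)$. Let $g$, $h$ and $b$ be, in turn, the largest powers of two such that
$$g\le\tau/C_2,\qquad h\le\min\{\max(\rho,g),\,2^{-d}gy\},\qquad b^d\le ygh^{d-1}.$$
Choose $\tau_0$ so that $g\ge2(\alpha+\beta)$, and $\varepsilon_0$ so that $y\ge2^d$. Then $h\ge g$ and $b\ge2h$. For some $c_1=c_1(d)\in(0,1]$,
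$$c_1w\le h\le w,\qquad c_1K\le b^d\le K\le N .$$
Thus (5) holds. Since $x\le y$, Lemma 2(b) gives $v\ge\sqrt\varepsilon>\varepsilon$.

Fix any initial state. For $\theta=\pm1$, draw the hidden signs independently across cells, uniformly among the vectors with product $\theta$. Let $\mathbb P_\theta$ be the resulting law of the data. By Lemma 2, every market in this mixture lies in $\mathcal M(\rho,\tau,p)$ and has value $\theta v$.

Consider a data set in which each cell is fully treated in fewer than $h$ periods. Its likelihood is a product over cells. By Lemma 2(c), the factor of each cell depends on at most $h-1$ of its hidden signs. Any $h-1$ signs are independent and fair under both priors. The data set therefore has the same probability under $\mathbb P_1$ and $\mathbb P_{-1}$. It follows that
$$\|\mathbb P_1-\mathbb P_{-1}\|_{\rm TV}\le N\binom Th2^{-hb^d}\le N\big(T2^{-b^d}\big)^h .$$

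Take $c=c_1^2/4$. Then $\log T\le b^d/4$ and $\log N\le hb^d/4$. The total variation distance is at most $\exp\{-(\log2-\tfrac12)hb^d\}<1/3$.

An estimate within $\varepsilon$ of $V$ has the sign of $\theta$. Under one of the two mixtures, and hence in some market, the estimator therefore errs by more than $\varepsilon$ with probability at least $1/3$. ∎

### C.5. Proof of Theorem 3

**Part (i).** Recoding the actions for a static target preserves (LA), (FA) and the switchback design. Repeat the proof of (7) with (I3) in place of (I1), and with $\bar a$ drawn from the switchback design. That proof does not use (OA).

The inverse probabilities are now at most $2^{mH^d}\le e^{CK}$. So (7) holds with $e^{CK}$ in place of $e^{CKw}$. Since $T_0\ge T/(8\kappa\tau\ell)$ and $\tau\ell\le K$, the stated conditions make its right side at most $\varepsilon/2$.

**Part (ii).** Take $g,h,b$ as in Section C.4, and hidden signs $(\theta,1,\dots,1)$ in every cell. Given $a^*$, modify the market as follows. Rules (R1)–(R5) apply under both actions, except that $\eta_i$ is a fresh fair sign whenever $A_i\ne a_i^*$. Steps 1 and 2 of Section C.3 still give (LA) and (FA). The dynamics under $a^*$ are those of Steps 4 and 5, so the value of $a^*$ is $\theta v$.

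Let the *reference market* be the one in which every $\eta_i$ is always fresh. Say that an action vector *hits* if it agrees with $a^*$ on some whole cell. From every state, an action vector that does not hit produces the reference transition law, by the argument of Step 6.

Draw $a^*$ uniformly. In the reference market the data are independent of $a^*$, so some action vector hits with probability at most $NT2^{-b^d}$. Fix an $a^*$ for which this bound holds. The laws of the data for $\theta=1$ and $\theta=-1$ agree with the reference law on all data sets without a hit. They are therefore within total variation distance $NT2^{-b^d}$ of each other. This is less than $1/3$ when $\log(NT)\le c_1K/4$. The claim about evaluation follows as in Section C.4.

For the last claim take $\theta=1$, and regard the recommended policy as a $(T+1)$-th action vector. By the same argument, for some $a^*$ it hits with probability at most $N(T+1)2^{-b^d}<1/3$. Under a static policy that does not hit, the product of the signs in each cell is a fresh fair sign in every period. By Step 4 its value is zero, whereas the value of $a^*$ is $v>\varepsilon$. ∎

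### C.6. Proof of Proposition 1

For each region $i$ and each configuration $z$ on $\mathcal N(i)$, take a list $\Xi_{i,z,1},\Xi_{i,z,2},\dots$ of i.i.d. copies of $F_i(z,\mathbf 1,\xi_{i,0})$. Let the lists be independent. Since $\rho=0$, we may generate the experiment by letting region $i$ use the next unread entry of list $(i,z)$ whenever its local state is $z$ and its local actions are $\mathbf 1$. Let $I_t$ indicate such a visit in period $t$.

Put $q=(p/2)^{3^d}/2$ and $\Lambda=\Lambda_{\mathcal N(i)}+1\le C\tau$. By (6), $\mathbb E(I_t\mid I_0,\dots,I_{t-\Lambda})\ge q$ for $t\ge\Lambda$. Hölder's inequality over the residue classes modulo $\Lambda$ gives
$$\mathbb E\exp\Big(-\Lambda^{-1}\sum_{t<T}I_t\Big)\le(1-q/2)^{T/\Lambda-2}.$$
Hence fewer than $T_1=\lfloor qT/4\rfloor$ entries of a given list are observed with probability at most $Ce^{-cT/\tau}$.

Define $\widetilde S_0=S_0$ and $\widetilde S_{i,t}=\Xi_{i,z,t}$, where $z=\widetilde S_{\mathcal N(i),t-1}$. This process has the law of the market under the target. Let $\widetilde V$ be the average of $r_i(\widetilde S_{i,t})$ over all $i$ and $T_1/2<t\le T_1$. By (2), its bias is at most $Ce^{-cT/\tau}$.

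To bound its variance, represent the target process by (LA), and take two rewards whose space-time indices are at sup-distance $k$. Recompute each from a fixed state $\lfloor k/3\rfloor$ periods earlier, leaving it unchanged if that would precede time zero. The two results depend on disjoint shocks and are independent. By (FA), the original covariance is at most $C2^{-k/(3\tau)}$ in absolute value. Summing gives ${\rm Var}(\widetilde V)\le C\tau^{d+1}/(NT)$.

Define $\widehat V$ in the same way as $\widetilde V$, with a default value in place of each unobserved entry. A given reward can change only if some list within distance $T_1$ has fewer than $T_1$ observed entries. By (OA), each region has at most $p^{-3^d}$ lists. Therefore
$$\mathbb E|\widehat V-V|\le C\Big(\frac{\tau^{d+1}}{NT}\Big)^{1/2}+CT^de^{-cT/\tau}.$$
Under the stated conditions this is at most $\varepsilon/4$. Markov's inequality completes the proof. ∎
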